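# The Complexity of Breakpoint Backtracking for Regularized Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friedlander, Gould, Leyffer, and Munson predict the active set of a nonlinear program with a regularized linear program. After a rejected step, they propose to move the regularization parameter down to the next breakpoint and then halve it. We ask how many solves this rule can require if every step is rejected. For an integer Jacobian with $n$ variables, $m$ constraints, and constraint gradients of norm at most $\Lambda\ge2$, the answer is $O(mr^2\log\Lambda)$, where $r=\min(m,n)$. The bound is independent of the objective gradient, the constraint values, and the initial parameter. It is sharp for large $r$ whenever $(30m/r)^2\le\Lambda\le2^{2^{r/C}}$, where $C$ is an absolute constant. For real Jacobians, good conditioning does not give a polynomial bound. The rule can visit all $2^m$ active sets with a Jacobian arbitrarily close to the identity. It can need $2^{\Omega(m^{1/3})}$ solves even if all nonzero minors of the Gram matrix agree in magnitude up to a factor $2^{O(m^2)}$. For entries in $[-1,1]$, independent uniform noise of width $\sigma$ in the nonzero entries restores an expected bound polynomial in $m$ and $\log(n/\sigma)$.

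**Keywords:** Active-set methods, parametric quadratic programming, regularization paths, condition numbers.

**AMS-MSC2020:** 90C31, 90C20, 90C33, 90C60.

## 1 Introduction

Let a nonlinear program (NLP) with $n$ variables and $m$ inequality constraints be linearized at an iterate. Write $g$ for the objective gradient, $c$ for the constraint values, and $A\in\mathbb R^{n\times m}$ for the Jacobian, whose columns are the constraint gradients. The filter method FASTr of Friedlander, Gould, Leyffer, and Munson [9] takes its first-order step $d(\mu)$ from the regularized linear program

$$
(\mathrm{RLP}(\mu))\quad\begin{cases}\underset{d}{\text{minimize}}&\mu g^Td+\frac12d^Td\\ \text{subject to}&c+A^Td\ge0.\end{cases}
$$

The parameter $\mu$ acts like a trust-region radius, except that reducing it need not change the step. For this reason, [9, §2.6] proposes the rule in Figure 1. (The formal algorithm in [9, Figure 4] uses plain halving. We study the rule of §2.6.)

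```
Given μ > 0.
repeat
    Solve RLP(μ), and obtain an optimal basis.
    if the step is acceptable then stop.
    By a ratio test, find the least μ' ≥ 0 at which this basis is optimal.
    if μ' = 0 then stop and enter restoration, else set μ := μ'/2.
end
```

Figure 1: Breakpoint backtracking

How long can this loop run? Neither of its two ingredients is efficient alone. If $A=g=1$ and $c=\epsilon$, then $d(\mu)=\max(-\mu,-\epsilon)$, and halving returns the same step about $\log(\mu/\epsilon)$ times. Moving from breakpoint to breakpoint can take exponentially many steps, even if $A$ has small integer entries. The combined rule essentially counts the *orders of magnitude* of $\mu$ at which the active set changes. To our knowledge, this quantity has not been studied.

Let $T(A)$ be the largest number of solves in Figure 1 when no step is accepted. The maximum is over all real $g$, all real $c$ for which the constraints are consistent, all initial $\mu$, and all choices of optimal bases. Thus $T(A)$ bounds the length of the loop under any acceptance test. Our lower bounds concern this count; we do not construct NLPs that force the rejections.

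Our main result is that $T(A)=O(mr^2\log\Lambda)$ for integer $A$ with column norms at most $\Lambda\ge2$, where $r=\min(m,n)$. For large $r$, this order is attained for every $\Lambda$ between $(30m/r)^2$ and a doubly exponential function of $r$. In particular, the worst case is $\Theta(n^3\log\Lambda)$ for square Jacobians in this range. Experience with linear programming suggests that integrality could be replaced by a bound on the ratios of minors. We show that it cannot.

Section 2 describes the rule precisely and reviews related work. Section 3 proves the sharp bound, and Section 4 treats real Jacobians. Section 5 lists some open questions.

Throughout, norms are Euclidean, logarithms are to base 2 unless marked, and $|s|$ is taken componentwise. We write $M=A^TA$. We let $\kappa(M)$ be the ratio of the largest to the smallest magnitude of a nonzero minor of $M$, counting the empty minor as 1.

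## 2 The Reduction Rule

We first express the rule through the optimality conditions. We then discuss what is known and give the tool used in all our lower bounds.

### 2.1 Bases and the Ratio Test

Put $z(\mu)=\mu A^Tg-c$. The solution of $\mathrm{RLP}(\mu)$ is $d(\mu)=Ay-\mu g$, where $y$ is any solution of

$$
w=My-z(\mu)\ge0,\qquad y\ge0,\qquad y^Tw=0.\tag{2.1}
$$

Equivalently, $y$ solves the dual problem

$$
\underset{y\ge0}{\text{minimize}}\quad\|Ay-\mu g\|^2+2c^Ty.\tag{2.2}
$$

A *basis* is an index set $\mathcal A$ of linearly independent columns of $A$. Its basic solution has $y_{\mathcal A}=M_{\mathcal{AA}}^{-1}z_{\mathcal A}(\mu)$, all other multipliers zero, and $w=My-z(\mu)$. Its *range* is the closed interval of $\mu\ge0$ on which this solution satisfies (2.1). The step $d(\mu)$ is affine on each range, and the ranges cover $[0,\infty)$ by Carathéodory's theorem.

The ratio test returns the left endpoint $\mu'$ of the current range. No basis can be used twice, so $T(A)\le2^m$.

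A *breakpoint* is a value $\mu>0$ in no neighborhood of which $d$ is affine. Every breakpoint is the left endpoint of a range, namely of any range that contains a small interval immediately to its right.

### 2.2 Relationship to Earlier Bounds

Exponentially many breakpoints occur in parametric linear programs [15], support vector machines [10], and the Lasso [14]. Gupta, Mortagy, and Pokutta [12] study the path $d(\mu)$ and prove linear bounds for cubes and simplices. Such counts do not determine $T(A)$, because one halving may pass exponentially many breakpoints.

Complexity bounds that depend only on an integer constraint matrix go back to Tardos [19] and have been extended to quadratic programs [4, 11]. Vavasis and Ye [20] replaced integrality by a condition number. They showed that the central path is nearly straight outside polynomially many windows of the barrier parameter, whose widths are controlled by that number. Without such control, the central path can turn at exponentially many scales [1]. Tardos's framework also extends to real matrices with bounded circuit imbalance [6, 7]. None of these results concerns the breakpoints of $d(\mu)$. We obtain a window structure for them in the integer case and show that the corresponding bound for real matrices is false.

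The closest earlier argument is Radzik's analysis of Newton's method for fractional combinatorial optimization [17], sharpened in [21]; see also [5]. It rests on a lemma of Goemans: a positive sequence of signed subset sums of $m$ reals that halves at every step has length $O(m\log m)$. Our upper bound follows the same plan of treating numerators and denominators separately, and Lemma 3.1 is a version of Goemans's lemma.

### 2.3 Breakpoints That Cannot Be Skipped

For integers $J\ge0$, let $\Omega_J=[2\cdot16^J,\,8\cdot16^J]$.

**Lemma 2.1**

1. *If $d$ has breakpoints $\mu_1>\dots>\mu_N$ with $\mu_{i+1}<\mu_i/2$, then $T(A)\ge N+1$.*
2. *Let $M$ be symmetric positive definite and $z$ affine. Suppose that, for $J=0,\dots,N$, the solution $y$ of (2.1) has constant support on $\Omega_J$, and that these supports are distinct. Then $T(M^{1/2})\ge N+1$.*

**Proof.** Start above $\mu_1$. If the current parameter exceeds $\mu_i$, then $\mu'\ge\mu_i$, because a breakpoint is not interior to a range. Hence there is another solve, at a parameter of at least $\mu_i/2$, which exceeds $\mu_{i+1}$ if $i<N$. This proves part 1.

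In part 2, $A=M^{1/2}$ is nonsingular, so $z$ arises from consistent data $(c,g)$, and $y=A^{-1}(d+\mu g)$ is affine on each $\Omega_J$. Suppose that the closed gap between $\Omega_J$ and $\Omega_{J+1}$ contains no breakpoint. Then $y$ is affine and nonnegative on the convex hull of the two intervals. Its support is therefore constant in the interior, which is a contradiction. Points in different gaps differ by a factor of at least 4, so part 1 applies. $\square$

The proof works for every choice of optimal bases, so our lower bounds do not depend on how ties are broken.

## 3 Complexity Analysis

Each left endpoint is the ratio of a linear form in $c$ to a linear form in $g$. For the upper bound, we show that these forms take few orders of magnitude. For the lower bound, we make an RLP evaluate a short program in which the scales supplied by $c$, $g$, and $A$ multiply.

### 3.1 Preliminary Lemmas

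We begin with the values of a single linear form.

**Lemma 3.1** *Let $K,H\ge1$. Let $U$ be a finite set of vectors of norm at most $K$ that spans a space of dimension at most $k$. Assume that every nonzero minor of the matrix with columns $U$ has magnitude at least $1/H$. Then, for every real vector $c$, the set*

$$
\{\log|u^Tc|:u\in U,\ u^Tc\ne0\}
$$

*is covered by at most $k$ intervals of total length at most $k\log(3K)+\log H$.*

**Proof.** Choose a basis of the span greedily. Let $S_0=\{0\}$, let $u_i$ minimize $|u^Tc|$ over $U\setminus S_{i-1}$, and let $S_i$ be the span of $u_1,\dots,u_i$. Put $t_i=|u_i^Tc|$. Let $p_i$ be $K$ times the norm of the projection of $c$ onto $S_i$, so that $|u^Tc|\le p_i$ on $U\cap S_i$.

Write $u_i=h_ie+v$, where $v\in S_{i-1}$, $e$ is a unit vector orthogonal to $S_{i-1}$, and $0<h_i\le K$. Then $h_i|e^Tc|\le t_i+p_{i-1}$, and therefore

$$
p_i\le p_{i-1}+K|e^Tc|\le\frac{3K}{h_i}\max(t_i,p_{i-1}).\tag{3.3}
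$$

Given $u\in U$ with $u^Tc\neq0$, take the least $i$ with $|u^Tc|\le p_i$. Then $u\notin S_{i-1}$, so the greedy choice gives

$$
\max(t_i,p_{i-1})\le|u^Tc|\le p_i.
$$

By (3.3), these intervals have total logarithmic length at most $\sum_i\log(3K/h_i)$. Finally, $\prod_ih_i$ is the square root of the Gram determinant of the $u_i$, which is at least $1/H$ by the Cauchy–Binet formula. $\square$

Next, we identify the forms in the ratio test. For each index set $\mathcal A$ with $|\mathcal A|\le r$ and each $i$, define $u\in\mathbb R^m$ by the following identity in $z$:

$$
u^Tz=\big(\operatorname{adj}(M_{\mathcal{AA}})z_{\mathcal A}\big)_i\quad(i\in\mathcal A),\qquad
u^Tz=-\det\begin{pmatrix}M_{\mathcal{AA}}&z_{\mathcal A}\\M_{i\mathcal A}&z_i\end{pmatrix}\quad(i\notin\mathcal A).
$$

Let $U_A$ be the set of these vectors. Each has at most $r+1$ nonzero entries, and each such entry is, up to sign, a minor of $M$.

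**Lemma 3.2** *Suppose that the logarithms of the nonzero numbers $|u^Tc|$, $u\in U_A$, are covered by at most $k_1$ intervals of total length at most $L_1$. Suppose the same of $|u^TA^Tg|$, with $k_2$ and $L_2$. Then the logarithms of all breakpoints are covered by at most $k_1k_2$ intervals of total length at most $k_2L_1+k_1L_2$, and the number of solves is at most*

$$
1+k_1k_2+k_2L_1+k_1L_2.\tag{3.4}
$$

**Proof.** If $\mathcal A$ is a basis, the two forms above equal $y_i\det M_{\mathcal{AA}}$ and $w_i\det M_{\mathcal{AA}}$. At a positive left endpoint $\mu'$, one of them vanishes with nonzero slope. Hence

$$
\mu'=\frac{u^Tc}{u^TA^Tg}\qquad\text{for some }u\in U_A.
$$

Thus $\log\mu'$ lies in the Minkowski difference of an interval from the first cover and an interval from the second. These differences form the required cover.

During a run, $\log\mu'$ decreases by at least 1 from one solve to the next. An interval of length $L$ therefore accounts for at most $L+1$ solves. Only the last solve has $\mu'=0$. $\square$

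We now turn to the tools for the lower bound. Writing complementarity as a quadratic objective is classical [3], and circuits have been embedded in nonconvex quadratic programs with geometrically decreasing weights [8]. We need an embedding that is convex, exact, and of linear size, and that has small integer coefficients.

**Lemma 3.3** *Let $x(\mu)$ solve a consistent RLP whose Jacobian $A_0\in\mathbb Z^{n_0\times m_0}$ has column norms at most $\Lambda_0\ge1$. Let $V\in\mathbb Z^{N\times(n_0+N)}$ have at most two nonzeros per row. Let $R$ be an integer with $R>2\|V_j\|$ for every column $V_j$. Suppose that*

$$
R\,s(\mu)=V\begin{pmatrix}x(\mu)\\|s(\mu)|\end{pmatrix}+q(\mu)\tag{3.5}
$$

*for some function $s$ and some affine function $q$. Then there is a consistent RLP with $4n_0+7N$ variables, $m_0+2N$ constraints, and an integer Jacobian with column norms at most $3R\Lambda_0$, for which $|s(\mu)|$ is a fixed linear function of $d(\mu)+\mu g$.*

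**Proof.** Let $(c_0,g_0)$ be the remaining data of the given RLP. For $y=(y_0,y_+,y_-)$, put $u=(A_0y_0,\ y_++y_-)$ and $v=y_+-y_-$, and define

$$
\Phi(y)=R^2\big(\|A_0y_0-\mu g_0\|^2+2c_0^Ty_0\big)+4R^2y_+^Ty_-+2\big\|Rv-V\big(u-\mu(g_0,0)\big)-q(\mu)\big\|^2.
$$

Take $y_0$ to be a multiplier of the given RLP and $y_\pm=\max(\pm s(\mu),0)$. This point minimizes the first term over $y\ge0$ and makes the other two vanish. It therefore minimizes $\Phi$ over $y\ge0$.

We show that $\Phi$ has the form (2.2), up to a constant. Obtain $\bar V$ from $V$ by negating the second nonzero of each row that has one. Then

$$
\|Vu\|^2+\|\bar Vu\|^2=2\sum_j\|V_j\|^2u_j^2.\tag{3.6}
$$

The part of $\Phi$ that is quadratic in $y$ is

$$
R^2\|u\|^2-R^2\|v\|^2+2\|Rv-Vu\|^2
=\|Rv-2Vu\|^2+2\|\bar Vu\|^2+\sum_j\big(R^2-4\|V_j\|^2\big)u_j^2.\tag{3.7}
$$

Each coefficient in the last sum is a positive integer and hence a sum of four squares. Thus (3.7) equals $\|B(u,v)\|^2$ for an injective integer matrix $B$ with $3N+4(n_0+N)$ rows. Define $A$ by $Ay=B(u,v)$.

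The terms of $\Phi$ that involve both $\mu$ and $y$ equal $\mu$ times a linear form in $(u,v)$. Since $B$ is injective, they equal $-2\mu g^TAy$ for some $g$. The remaining linear terms define $c$. The resulting RLP is consistent because (2.2) has a minimizer. Moreover, $d+\mu g=B(u,v)$ determines $u$ linearly, and the second block of $u$ is $|s(\mu)|$.

Finally, evaluate the left side of (3.7) at a coordinate vector $y$. In the block $y_0$, we have $v=0$, and (3.6) bounds the value by $2R^2\Lambda_0^2$. In the other blocks, $u$ and $\pm v$ are coordinate vectors, and the value is at most $2(3R/2)^2$. $\square$

It is convenient to use this lemma through *programs*. Fix an even integer $\lambda\ge2$. A program has an absolutely bounded number of registers, initially zero, and two kinds of instruction:

**I1** $X\leftarrow|\alpha Y+\beta W+q(\mu)|$, where $Y$ and $W$ are distinct registers, $\alpha,\beta\in[-2,2]$ are multiples of $1/\lambda$, and $q$ is any real affine function.

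**I2** $X\leftarrow|\eta-\eta'|$, where $\eta$ and $\eta'$ are two coordinates of the solution of an auxiliary RLP used by this instruction only.

Registers are nonnegative. The minimum and maximum of two registers, $(Y+W\mp|Y-W|)/2$, each take three instructions.

**Corollary 3.4** *Consider a program of length $\tau$. Suppose that its auxiliary RLPs are consistent, have $n_0$ variables and $m_0$ constraints in total, and have integer Jacobians with column norms at most $\Lambda_0\ge1$. Then there is a consistent RLP with $O(n_0+\tau)$ variables, $m_0+O(\tau)$ constraints, and an integer Jacobian with column norms at most $15\lambda\Lambda_0$, which has a breakpoint wherever the final content of a register is not differentiable in $\mu$.*

**Proof.** Introduce one component of $s$ for each register and each time $t$. It equals $5^{-t}$ times the argument of the absolute value if instruction $t$ writes that register. Otherwise it equals $5^{-t}$ times the old content. If instruction $t$ is of type **I2**, multiply the data $(c,g)$ of its auxiliary RLP by $5^{1-t}$, which scales the solution by the same factor. Let $x$ solve the direct sum of these RLPs.

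Then (3.5) holds with $R=5\lambda$, and each row of $V$ has entries $(\lambda\alpha,\lambda\beta)$, $(\lambda,-\lambda)$, or $\lambda$, or is zero. Each column serves at most one copy and one instruction, so its norm is at most $\sqrt5\lambda<R/2$. Lemma 3.3 now applies. $\square$

For example, take $X\leftarrow|\mu|$ followed by $X\leftarrow|X-2^t|$ for $t=p-1,\dots,0$. The result is a zigzag with corners at $1,\dots,2^p-1$. Hence an integer Jacobian with dimensions $O(p)$ and column norms at most 30 can have $2^p-1$ breakpoints. This is the familiar folding device; see, for example, [2]. Below we apply it to a logarithm.

### 3.2 Main Complexity Result

The lower bound uses a program with three stages. The first produces on the order of $m$ windows of $\mu$ from the constraint values. The second divides each into on the order of $r$ windows using the gradient. The third places on the order of $r\log\Lambda$ separated breakpoints in all of these windows at once.

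**Theorem 3.5** *Let $r=\min(m,n)$ and $\Lambda\ge2$.*

1. *If $A\in\mathbb Z^{n\times m}$ has column norms at most $\Lambda$, then*
$$
T(A)=O\big(mr\log(2r\kappa(M))\big)=O(mr^2\log\Lambda).\tag{3.8}
$$
*For all consistent real data $(c,g)$, the logarithms of the breakpoints lie in at most $mr$ intervals whose total length obeys the same bound.*

2. *There is an absolute constant $C$ such that, if $r\ge C$ and $(30m/r)^2\le\Lambda\le2^{2^{r/C}}$, then some $A\in\mathbb Z^{n\times m}$ with column norms at most $\Lambda$ has $T(A)\ge mr^2\log\Lambda/C$.*

**Proof.** For integer $A$, the number $\kappa=\kappa(M)$ is the largest magnitude of a minor of $M$. The Cauchy–Schwarz and Hadamard inequalities give $\kappa\le\Lambda^{2r}$. The columns of $A$ have norm at most $\sqrt\kappa$. Hence all vectors $u$ and $Au$ with $u\in U_A$ are integer and have norm at most $K=(r+1)\kappa^{3/2}$. The two families span spaces of dimension at most $m$ and $r$, respectively. Lemma 3.1 with $H=1$ and Lemma 3.2 give

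$$
T(A)\le1+mr+2mr\log(3K),
$$

together with the stated cover. This proves part 1.

For part 2, fix positive integers $k,\ell,h,p$ with $p\le k$ and $2^p\le kh$. Put $\lambda=2^h$ and $S=2\cdot4^{2^p}$, and let $Z$ be sufficiently large in terms of these numbers.

*First stage.* For $t=0,\dots,k-1$, use the auxiliary RLP

$$
\begin{aligned}
&\text{minimize}&&-\mu(\xi+\xi')+\tfrac12(\xi^2+\eta^2+\xi'^2+\eta'^2)\\
&\text{subject to}&&\eta\ge j\xi-Z^{t\ell+j},\quad\eta'\ge j\xi'-2Z^{t\ell+j},\quad j=1,\dots,\ell.
\end{aligned}
$$

It projects $(\mu,0)$ onto each of two polygons. Accumulate the $k$ values $|\eta-\eta'|$ in a register $b$.

Let $1\le i\le k\ell$ and $\mu\in[Z^{i+1/3},Z^{i+2/3}]$. If $t\ell\ge i$, then $(\mu,0)$ lies in both polygons, and problem $t$ contributes zero. Otherwise put $j=\min(\ell,i-t\ell)$ and $E=Z^{t\ell+j}\le Z^i$. The projection onto the $j$th half-plane is

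$$
(\xi,\eta)=\frac{(\mu+jE,\ j\mu-E)}{1+j^2}.
$$

Its slack in constraint $j'$ is $(j-j')\xi-E+Z^{t\ell+j'}$. For $j'<j$, this is positive because $\xi\ge Z^{i+1/3}/(1+\ell^2)$. For $j'>j$, it is positive because $t\ell+j'\ge i+1$ and $\xi\le\mu$. Thus we have found the projection onto the first polygon.

The same argument applies to the second polygon with $2E$ in place of $E$, so $\eta-\eta'=E/(1+j^2)$. Hence $b$ is constant on this interval, with value in $[Z^i/(1+\ell^2),\,kZ^i]$. For large $Z$, the quantity $\rho=\mu Z^{-1/2}/b$ therefore runs through all of $[1,S^k]$.

*Second stage.* For $x,b\ge0$, the function $\phi(x,b)=\min(x,\max(2b,x)-x)$ equals $x$ if $x\le b$ and zero if $x\ge2b$. In $O(k)$ instructions, compute

$$
a=\max_{1\le j\le k}\phi(\mu Z^{-1/2}S^{-j},\,b).
$$

If $\rho\in[2S^{j-1},S^j]$, the terms with index below $j$ vanish, and the others equal their first arguments. Hence $b/a=S^j/\rho$. We thus have $k^2\ell$ disjoint windows of $\mu$. On each of them, $b/a$ is a constant multiple of $1/\mu$, and $\log_4(b/a)$ runs through $[0,2^p]$.

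*Third stage.* For $t=p-1,\dots,0$, multiply $b$ by $4^{-2^t}$ and then replace $(b,a)$ by $(\max(b,a),\min(b,a))$. The multiplication takes $\lceil2^{t+1}/h\rceil$ instructions, so the stage takes $O(p+2^p/h)=O(k)$ in all.

On each window both registers stay positive, and round $t$ replaces $x=\log_4(b/a)$ by $|x-2^t|$. The final $x$ is therefore a zigzag function of the initial one, with corners at $1,\dots,2^p-1$. At each corner, $a$ or $b$ is not differentiable in $\mu$. Any two of these values of $\mu$ differ by a factor of at least 4, also across windows.

By Corollary 3.4 and Lemma 2.1, there are an absolute constant $C_0$ and an RLP with at most $C_0k$ variables, at most $C_0k\ell$ constraints, and integer columns of norm at most $30\lambda\ell$, such that

$$
T(A)\ge k^2\ell(2^p-1).
$$

For $r\ge2C_0$, choose

$$
k=\lfloor r/C_0\rfloor,\qquad\ell=\lfloor m/r\rfloor,\qquad h=\lfloor\tfrac12\log\Lambda\rfloor,\qquad p=\min(k,\lfloor\log(kh)\rfloor).
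$$

Both $\lambda$ and $30\ell$ are at most $\sqrt\Lambda$, so the norm bound holds. Pad $A$ to size $n\times m$ with unused variables and trivially satisfied constraints. Then

$$
T(A)=\Omega\big(mr\min(2^{r/C_0},\,r\log\Lambda)\big).
$$

If $C\ge2C_0$ and $\log\Lambda\le2^{r/C}$, the minimum is $\Omega(r\log\Lambda)$. Taking $C$ large enough completes the proof. $\square$

## 4 Properties of Real Jacobians

We now ask whether conditioning or genericity can take the place of integrality.

### 4.1 Jacobians Close to the Identity

For simple bounds, $A=I$, the only positive left endpoints are ratios $c_i/g_i$, so $T(I)\le m+1$. An arbitrarily small change in $A$ can give the largest possible value.

**Proposition 4.1** *For every $m$ and every $\epsilon>0$, there is an $m\times m$ matrix $A$ with $\|A-I\|\le\epsilon$ and $T(A)=2^m$.*

**Proof.** Put $\tau_k=16^{2^{m-k}}$. Starting from $(a,b)=(\mu,1)$, perform the following for $k=1,\dots,m$:

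$$
s_k=a-\tau_kb,\qquad y_k=\max(s_k,0),\qquad(a,b)\leftarrow(a-y_k,\ b+y_k/\tau_k).
$$

Step $k$ leaves $x=\log_{16}(a/b)$ unchanged if $x\le2^{m-k}$ and otherwise replaces it by $2^{m-k+1}-x$. If $\mu\in\Omega_J$ with $J<2^m$, then $x$ starts in $(J,J+1)$, is never an integer, and ends in $(0,1)$. Hence all $s_k$ are nonzero, and their signs depend only on $J$. Undoing the steps shows that the signs also determine $J$.

Let $L$ be unit lower triangular with $L_{kj}=1+\tau_k/\tau_j$ for $k>j$, and put $\hat z_k=\mu-\tau_k$. Then $w=y-s$ equals $Ly-\hat z$. The pair $(y,w)$ is nonnegative and strictly complementary on each $\Omega_J$.

Now let $M$ be symmetric with $M_{kj}=\delta^{k-j}L_{kj}$ for $k\ge j$. Put $D=\operatorname{diag}(\delta,\dots,\delta^m)$ and $z=D\hat z$. As $\delta\downarrow0$, we have $M\to I$ and $D^{-1}MD\to L$. All principal submatrices of $L$ are nonsingular. After scaling by $D^{-1}$, the basic solutions of (2.1) therefore converge to those for $(L,\hat z)$, uniformly on each $\Omega_J$. By strict complementarity, the supports agree for small $\delta$. Lemma 2.1 completes the proof. $\square$

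### 4.2 Jacobians without Small Minors

The preceding example has tiny nonzero minors, so it does not rule out the first bound in (3.8) for real matrices. That bound would be the natural analogue of [6, 20], because $\kappa(M)$ bounds the circuit imbalance of the matrix $[\,I\ \ {-M}\,]$ of (2.1) by Cramer's rule. Nevertheless, it fails.

**Theorem 4.2** *For every integer $p\ge1$ and $m=2p^2(p+2)$, there is a real $m\times m$ matrix $A$ with*

$$
\|M-I\|\le\tfrac12,\qquad\log\kappa(M)=O(m^2),\qquad T(A)\ge2^p.
$$

*In particular, $T(A)$ is not bounded by any polynomial in $m$, $n$, and $\log\kappa(M)$.*

The multipliers will read off the binary digits of $\lfloor\log_{16}\mu\rfloor$. To read one digit, we must multiply $\mu$ by a tiny number that depends on the earlier digits. We obtain this number as a divided difference of quantities of ordinary size, so that it appears in no minor. This use of interpolation is borrowed from Ben-Or's construction in arithmetic circuit complexity; see [16].

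We index $M$ by the nodes of a graph. For $i=1,\dots,p$ and $e\in\{0,1\}$, there is a *root* $o_{i,e}$ with $i+1$ *chains*, numbered $j=0,\dots,i$. Each chain has its own *hubs* $h_0,\dots,h_{i-1}$ and its own *branch nodes* $b_{l,0},b_{l,1}$ for $1\le l<i$. The nodes $h_{l-1},b_{l,0},h_l,b_{l,1}$ form a four-cycle, which we call a *diamond*. The last hub is joined to the root of the chain, and $b_{l,s}$ is joined to $o_{l,1-s}$ by a *control edge*. The number of nodes is $2\sum_{i=1}^p(3i^2+i-1)=m$.

Every diamond has its own variables $\alpha$ and $\beta$, every chain its own variable $\omega$, and every control edge its own variable $\gamma$. Let $\theta$ collect these variables, and put $\epsilon_{l,s}=\epsilon\,16^{-s2^{p-l}}$. For chain $j$ of $o_{i,e}$, the entries of the symmetric matrix $M=M(\theta,\epsilon)$ are

$$
\begin{aligned}
M(h_{l-1},b_{l,s})&=-\alpha(2^s+j\epsilon_{l,s}),&M(b_{l,s},b_{l,s})&=1+\alpha^2(2^s+j\epsilon_{l,s})^2,\\
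M(b_{l,s},h_l)&=-\beta,&M(h_l,h_l)&=1+\beta^2,\\
M(h_{i-1},o_{i,e})&=-\omega,&M(o_{i,e},o_{i,e})&=1+\textstyle\sum\omega^2,\\
M(b_{l,s},o_{l,1-s})&=\gamma,&M(h_0,h_0)&=1.
\end{aligned}
$$

The sum is over the chains of the root, and all other entries vanish. We call $\theta$ *properly signed* if all $\alpha,\beta,\gamma$ are positive and each $\omega$ has sign $(2e-1)(-1)^{i-j}$.

The first lemma shows that $\epsilon$ creates no new nonzero minors.

**Lemma 4.3** *Each minor of $M(\theta,\epsilon)$ either vanishes identically or restricts to a nonzero polynomial in $\theta$ at $\epsilon=0$.*

**Proof.** Let the minor have row set $X$ and column set $Y$. Call a bijection $\pi:X\to Y$ *admissible* if it fixes each node or sends it to a neighbor. Its *arcs* are the pairs $(v,\pi(v))$ with $\pi(v)\ne v$, and they determine $\pi$. A set of directed edges comes from an admissible bijection exactly when the in- and out-degrees are $(0,1)$ on $X\setminus Y$, $(1,0)$ on $Y\setminus X$, $(0,0)$ or $(1,1)$ on $X\cap Y$, and $(0,0)$ elsewhere.

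If no bijection is admissible, the minor vanishes identically. Otherwise let $\nu$ be the least possible number of arcs, and call the bijections that attain it *shortest*. At $\epsilon=0$, the part of the minor of degree $\nu$ is

$$
\sum_{\pi\text{ shortest}}\pm\,2^{n(\pi)}\theta^\pi.\tag{4.9}
$$

Here $\theta^\pi$ is the product of the variables on the arcs, and $n(\pi)$ counts the arcs on *heavy* edges, those of the form $h_{l-1}b_{l,1}$.

Two shortest bijections, equal or not, never use an edge $vv'$ in opposite directions. If they did, we would have $v,v'\in X\cap Y$. Average their permutation matrices, and move mass $1/2$ from each of $(v,v')$ and $(v',v)$ to $(v,v)$ and $(v',v')$. The result is doubly stochastic and has mass $\nu-1$ on pairs of distinct nodes. Birkhoff's theorem then gives an admissible bijection with fewer than $\nu$ arcs, which is impossible.

Fix a monomial that occurs in (4.9). Suppose that two distinct shortest bijections $\pi,\pi'$ with this monomial both minimize $n$. Every edge outside the diamonds has a private variable, so it is used by both or by neither. Regard the two arc sets as flows. They have the same net outflow at each node, so their difference is a nonzero circulation on the diamond edges.

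The only cycles among these edges are the diamonds themselves. Hence the difference is a circulation on each diamond separately, and on some diamond it is nonzero on all four edges. Each of these edges is used by exactly one of $\pi,\pi'$. Since the exponents of $\alpha$ and $\beta$ agree, each bijection uses one edge of this diamond at each hub. By conservation, the two arcs at a hub both enter it or both leave it.

Exchange the arcs of $\pi$ and $\pi'$ on this diamond. The degrees at the hubs are unchanged. The degrees at the branch nodes are interchanged, because the control edges are used identically. We obtain two shortest bijections with the same monomial. The heavy edge has changed hands, so one of them has smaller $n$, which is a contradiction.

Thus the least $n$ is attained exactly once. The coefficient of the monomial is an odd multiple of a power of two and is therefore nonzero. $\square$

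The second lemma shows that the digits are read correctly.

**Lemma 4.4** *Fix a properly signed $\theta$. For every sufficiently small $\epsilon>0$, there is an affine $z$ such that (2.1) has, on each $\Omega_J$ with $0\le J<2^p$, a solution with constant support. These supports are distinct.*

**Proof.** Let $Q_1,\dots,Q_p>0$ be chosen below. At the first hub of chain $j$ of $o_{i,e}$, and at that root, set

$$
z(h_0)=\frac{\mu Q_i(1+j\epsilon)}{j!\,(i-j)!\,|\omega|\prod\alpha\beta},\qquad
z(o_{i,e})=-(2e-1)Q_i\epsilon^i16^{2^{p-i}}.
$$

The product is over the diamonds of the chain. Set $z=0$ elsewhere.

Let $\mu\in\Omega_J$, and write $J=\sum_{l=1}^ps_l2^{p-l}$ in binary. Put $y=0$ at all nodes $b_{l,1-s_l}$, and delete these nodes and all control edges for the moment. One tree remains for each root. On that tree $M=LL^T$, where $L=I-G$. Here $G(v',v)=-M(v',v)$ if $v'$ is the parent of $v$, and $G$ is zero otherwise.

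Compute $f=L^{-1}z$ from the leaves toward the root $o=o_{i,e}$. Its entries away from the root are positive, and

$$
f(o)=z(o)+(2e-1)\mu Q_i\sum_{j=0}^i\frac{(-1)^{i-j}P(j)}{j!\,(i-j)!},\qquad
P(t)=(1+t\epsilon)\prod_{l=1}^{i-1}(2^{s_l}+t\epsilon_{l,s_l}).
$$

The sum is the $i$th divided difference of a polynomial of degree $i$, so it equals the leading coefficient. Therefore

$$
f(o_{i,e})=(2e-1)Q_i\epsilon^i\Big(\mu\,16^{-\sum_{l<i}s_l2^{p-l}}-16^{2^{p-i}}\Big).\tag{4.10}
$$

Since $\log_{16}\mu\in[J+\frac14,J+\frac34]$, this number is positive if $e=s_i$ and negative otherwise. Its magnitude is at least $Q_i\epsilon^i$.

Set $y(o)=\max(f(o),0)$. Moving away from the root, set $y(v)=f(v)+G(v',v)y(v')$, where $v'$ is the parent of $v$. Then $L^Ty-f$ is supported at the root. The root has no parent, so $LL^Ty-z$ also vanishes away from the root, where it equals $\max(-f(o),0)$.

The ratios $y/Q_i$ on this tree do not depend on $Q_1,\dots,Q_p$. As $\epsilon\to0$, (4.10) gives $y(o)/Q_i\to0$, while $f(v)/Q_i$ stays bounded away from zero for $v\ne o$. Both statements are uniform over the finitely many intervals $\Omega_J$. Fix $\epsilon$ so small that $y>0$ at all retained nodes other than roots.

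Now restore the deleted nodes and edges, and consider $w=My-z$.

- At a retained node other than a root, every restored neighbor has $y=0$. Hence $w=0$ there.
- The control edges of $o_{l,s_l}$ lead to deleted nodes, so $w=0$ at this root.
- At $o_{l,1-s_l}$ we have $y=0$, and the control edges only increase $w$.
- At a deleted node $b_{l,1-s_l}$ in a chain of $o_{i,e}$, we have $l<i$ and $w\ge\gamma Q_l\epsilon^l-C'Q_i$, where $C'$ is independent of $\mu$ and of $Q_1,\dots,Q_p$.

The last bound is positive if all ratios $Q_l/Q_{l+1}$ are large enough. Thus $y$ solves (2.1). Its support depends only on $J$, and the roots that it contains are exactly the $o_{i,s_i}$. $\square$

**Proof of Theorem 4.2.** At $\epsilon=0$, the minors are at most $4^m$ integer polynomials in $\theta$, each of degree at most $2m$. The product of the nonzero ones has degree less than $B=2m4^m+1$. It therefore cannot vanish on a grid with $B$ values per variable. Choose a properly signed $\theta$ at which it is nonzero, with all magnitudes in $\{t/(6mB):t=1,\dots,B\}$.

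Each of these minors then has magnitude at least $(6mB)^{-2m}$. By Lemma 4.3 and continuity, for small $\epsilon$ every minor of $M(\theta,\epsilon)$ is zero or has at least half this magnitude.

For small $\epsilon$, every entry of $M-I$ has magnitude at most $1/(2m)$. Hence $\|M-I\|\le1/2$, and all minors have magnitude at most $(3/2)^m$. It follows that $M$ is positive definite and $\log\kappa(M)=O(m^2)$. Lemmas 4.4 and 2.1 give $T(M^{1/2})\ge2^p$. $\square$

### 4.3 Perturbed Jacobians

Exponential behavior does not survive even exponentially small noise. Smoothed bounds for the Lasso path [13, 18] count all breakpoints, fix the response in advance, and grow as a power of $1/\sigma$. For the number of solves, the dependence on $\sigma$ is logarithmic, and $c$ and $g$ may be chosen after the noise is known.

**Proposition 4.5** *Let $0<\sigma\le1$. Suppose that each entry of $A\in\mathbb R^{n\times m}$ is either fixed at zero or drawn independently and uniformly from a prescribed subinterval of $[-1,1]$ of length $\sigma$. Then*

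$$
\mathbb E\,T(A)=O\big(m^5+m^3\log(n/\sigma)\big).
$$

**Proof.** Let $P$ be a nonzero integer polynomial of degree at most $D$ in the random entries. We claim that

$$
\Pr\big(|P|<(\sigma t/2)^D\big)\le Dt\qquad(0<t\le1).\tag{4.11}
$$

This is clear for constants. Otherwise let $P$ have degree $e\ge1$ in a variable $x$, with leading coefficient $P_1$ of degree at most $D-e$. For fixed values of the other variables with $P_1\ne0$, factor $P=P_1\prod_{j=1}^e(x-\rho_j)$ over $\mathbb C$. Each event $|x-\rho_j|<\sigma t/2$ has probability at most $t$. Induction applied to $P_1$ proves (4.11).

The definition of $U_A$ lists at most $m2^m$ vectors, each of norm at most $K=mn^m$. Their entries are integer polynomials of degree at most $2m$. The matrix that they form has $F=2^{O(m^2)}$ minors, each of degree at most $D=2m^2$. Let $H\ge1$ be the least constant allowed for this matrix in Lemma 3.1. A union bound with $t=2^{-s}/(FD)$ gives

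$$
\Pr\Big(\log H>D\big(s+\log(2FD/\sigma)\big)\Big)\le2^{-s}\qquad(s\ge0).
$$

Hence $\mathbb E\log H=O(m^4+m^2\log(1/\sigma))$. Apply Lemma 3.1 to $U_A$, once with $c$ and once with $A^Tg$. By (3.4),

$$
T(A)\le1+m^2+2m\big(m\log(3K)+\log H\big),
$$

and taking expectations gives the result. $\square$

## 5 Conclusions

Combining a ratio test with halving achieves what neither device does alone. For an integer Jacobian, the number of solves is $O(mr^2\log\Lambda)$, although the path may have exponentially many breakpoints spread over an arbitrarily wide range. This order is sharp in the range of Theorem 3.5. For an NLP with linear constraints and an integer constraint matrix, one bound therefore holds at every iterate, for every objective and acceptance test.

For real Jacobians, neither closeness to the identity nor a polynomial bound on $\log\kappa(M)$ gives a polynomial number of solves. Independent uniform noise in the nonzero entries does, in expectation.

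Two questions are left open. We do not know whether the exponent $1/3$ implied by Theorem 4.2 can be raised to 1. We also have no matching lower bound for Proposition 4.5, whose term $m^5$ comes from a crude union bound.
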